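# Logistic subordinator priors in the current duration design: consistency beyond the Kullback–Leibler support, and uniform rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Current duration data are a sample from the density $(1-H)/\mu$, where $H$ is a waiting time distribution on $(0,\infty)$ with finite mean $\mu$. Gasbarra et al. (2015) studied posterior consistency at compactly supported $H$ when $-\log(1-H)$ is modelled by a time-homogeneous pure-jump subordinator with arbitrarily small jumps. For the same priors we prove almost sure consistency in the Wasserstein distance at every $H$ with finite mean. We also determine the Kullback–Leibler support, which never contains a waiting time distribution with infinite variance. Under a regularity condition, satisfied by all non-increasing Lévy densities, we then find the exact worst-case contraction rate in the supremum norm on $[0,\infty)$, over $\beta$-Hölder classes of distribution functions with bounded mean, $0<\beta\le1$. It is the larger of the minimax rate $(\log n/n)^{\beta/(2\beta+1)}$ and the positive root of $\Phi(n\rho)=n\rho^2$, where $\Phi$ is the Laplace exponent of the prior. In particular, one fixed gamma process prior attains the minimax rate for all these $\beta$.

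## 1 Introduction

A survey that asks couples how long they have been trying to conceive records only unfinished waiting times. Under stationarity, these current durations have a density $f$ proportional to the survival function of the complete waiting time (Keiding et al., 2002). The waiting time distribution is therefore $H(t)=1-f(t)/f(0)$, and each of its values depends on a monotone density at the boundary point $0$.

The maximum likelihood estimator is inconsistent at that point. The rate $n^{-1/3}$ can be restored by penalization (Woodroofe and Sun, 1993) or by evaluating the estimator slightly to the right of the origin (Kulikov and Lopuhaä, 2006). Its uniform error away from the boundary was studied by Durot et al. (2012).

Gasbarra et al. (2015) proposed a Bayesian analysis in which $-\log(1-H)$ is a subordinator. They showed that bounded non-increasing densities with compact support belong to the Kullback–Leibler support of the prior, so that the theorem of Schwartz (1965) gives consistency for $f$. They stated weak consistency for $H$ as a corollary; we return to that step in Section 3.

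Rates are known for other priors. For mixtures of uniform densities, Salomond (2014) obtained nearly optimal $L^1$ rates under stretched exponential tails, and the rate $(\log n/n)^{2/9}$ at interior points and on interior intervals. Jongbloed et al. (2018) found a difficulty in his argument at the origin. They proved the rate $n^{-2/9}$ there, up to logarithms, after restricting to an $n$-dependent set of densities that decrease slowly near $0$. Cube-root rates at interior points can be obtained by projecting an unconstrained posterior (Chakraborty and Ghosal, 2022). In the different problem of support boundary recovery, Reiß and Schmidt-Hieber (2018) derived $L^1$ rates for subordinator priors with Lévy density $O(z^{-3/2})$ and light tails.

The aim of this paper is to strengthen the theorem of Gasbarra et al. in three respects.

1. For their whole class of subordinators, the posterior of $H$ is consistent in the Wasserstein distance at every distribution on $(0,\infty)$ with finite mean (Theorem 1). A finite mean is needed for the model to be defined.
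2. For the same class, the Kullback–Leibler support is determined exactly (Proposition 1). It is strictly smaller than the set on which consistency holds.
3. For regular Lévy densities, we give rates at the origin (Theorem 2) and the exact worst-case rate in the supremum norm over Hölder classes with bounded mean (Theorem 3). For the gamma process and Lipschitz $H$, this rate is $(\log n/n)^{1/3}$ on the whole half-line.

The proofs are in the Appendix.

## 2 The current duration model

The true waiting time distribution function is $H^0$. We assume throughout that $H^0(0)=0$ and that its mean $\mu^0$ is finite. Under $P^0$, with expectation $E^0$, the observations $Y_1,Y_2,\dots$ are i.i.d. with density

$$f^0(t)=S^0(t)/\mu^0,\qquad S^0=1-H^0,\qquad t\ge0 .$$

Every bounded, non-increasing, right-continuous density has this form. We write $F^0$ for both the distribution function and the law of $Y_1$, and $\bar F^0=1-F^0$. Note that $f^0(0)=1/\mu^0$ and $tf^0(t)\le1$. The counting measure of the sample is $N=\sum_{i\le n}\delta_{Y_i}$.

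The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken on $[0,\infty)$, so $\|H-H^0\|_1$ is the Wasserstein distance of order one. Convergence in this distance implies weak convergence, convergence of the means, and $L^1$ convergence of the current duration densities. If $H^0$ is continuous, it also implies uniform convergence.

## 3 Identifiability near the origin

Consistency for $f$ does not imply consistency for $H$. Following Section 3 of Gasbarra et al. (2015), let $H_j$ be the equal mixture of $H^0$ and a point mass at $1/j$. Then

$$f_j=\frac{\mathbf 1_{[0,1/j)}+S^0}{1/j+\mu^0}\longrightarrow f^0\quad\text{in }L^1,$$

and the length-biased versions of $H_j$ converge to that of $H^0$. However, $H_j$ converges weakly to $\frac12\delta_0+\frac12H^0$.

The proof of their Corollary 1 infers weak convergence of waiting time distributions from that of their length-biased versions. The example shows that this inference fails, because the means need not converge. A separate argument is needed to exclude a narrow peak of $f$ at the origin, even for compact support. Lemma 3 below supplies it, and Theorem 1 shows in particular that the conclusion of their corollary is true.

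## 4 Logistic subordinator priors

### 4.1 The prior

Let $\nu\neq0$ be a measure on $(0,\infty)$ with $\int(1\wedge z)\,\nu(dz)<\infty$. Under the prior $\Pi$, the jumps $(t,z)$ of $Z$ form a Poisson process with intensity $dt\,\nu(dz)$, and $Z(t)$ is the sum of the jump sizes up to time $t$. Thus

$$E_\Pi e^{-\theta Z(t)}=e^{-t\Phi(\theta)},\qquad \Phi(\theta)=\int(1-e^{-\theta z})\,\nu(dz).$$

We put

$$S=1-H=e^{-Z},\qquad \mu=\int_0^\infty S(t)\,dt,\qquad f=S/\mu .$$

Here $E_\Pi\mu=1/\Phi(1)<\infty$. Since $0<f(Y_i)\le1/Y_i$, the posterior $\Pi_n$ given $Y_1,\dots,Y_n$ is well defined.

The ratio $\Phi(\theta)/\theta$ decreases to $0$. Hence the equation

$$\Phi(n\rho_n)=n\rho_n^2 \tag{1}$$

has a unique positive solution, and $\rho_n\to0$.

We consider two conditions on $\nu$.

**(C1)** $\nu((0,\varepsilon))>0$ for every $\varepsilon>0$.

**(C2)** $\nu$ has a density $k$, and for some $\kappa\ge1$,
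$$k(z')\le\kappa\,(1\wedge z)^{-\kappa}k(z)\qquad\text{whenever }0<z\le z' .$$

Condition (C1) is the assumption of Gasbarra et al. Condition (C2) implies (C1), and it holds whenever $k$ is non-increasing.

### 4.2 Posterior consistency

**Theorem 1** *Assume (C1). For every $H^0$ on $(0,\infty)$ with finite mean and every $\varepsilon>0$,*

$$\Pi_n\big(\|H-H^0\|_1>\varepsilon\big)\to0\qquad P^0\text{-almost surely}.$$

*If (C1) fails, this conclusion fails for the uniform distribution on $[0,1]$.*

Let $KL(f^0,f)=\int f^0\log(f^0/f)$. The density $f^0$ is in the Kullback–Leibler support if $\Pi(KL(f^0,f)<\varepsilon)>0$ for all $\varepsilon>0$. The next result shows that Schwartz's theorem does not reach all the distributions in Theorem 1.

**Proposition 1** *Assume (C1). Then $f^0$ is in the Kullback–Leibler support if and only if*

$$\int_0^\infty\Phi\big(\bar F^0(t)\big)\,dt<\infty. \tag{2}$$

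*If (2) fails, then $KL(f^0,f)=\infty$ for $\Pi$-almost every $f$. Condition (2) implies that $H^0$ has finite variance, and is equivalent to this when $\int z\,\nu(dz)<\infty$.*

### 4.3 Rates of contraction

The first rate result requires no smoothness of $H^0$ away from the origin.

**Theorem 2** *Assume (C2) and let $M\ge1$. Let $h_n,\varepsilon_n\to0$ be positive sequences such that $h_n\Phi(1/\varepsilon_n)\to0$ and, for large $n$,*

$$nh_n\varepsilon_n^2\ge\log n,\qquad \varepsilon_n\ge\rho_n .$$

*There is $C=C(\nu,M)$ such that the posterior probability of the event*

$$|f(0)-f^0(0)|\le C\varepsilon_n,\qquad H^0(t-h_n)-C\varepsilon_n\le H(t)\le H^0(t+h_n)+C\varepsilon_n\quad\forall\,t\ge0$$

*tends to one in $P^0$-mean, uniformly over all $H^0$ with $M^{-1}\le\mu^0\le M$ and $H^0(h_n)\le M\varepsilon_n$.*

For $0<\beta\le1$ and $M\ge5$, let $\mathcal H$ be the class of $H^0$ with $\mu^0\le M$ and $|H^0(t)-H^0(s)|\le M|t-s|^\beta$ for all $s,t$. Put

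$$r_n^*=(\log n/n)^{\beta/(2\beta+1)},\qquad r_n=r_n^*\vee\rho_n .$$

**Theorem 3**

*(i) Under (C2), there is $C<\infty$ such that*
$$\sup_{H^0\in\mathcal H}E^0\,\Pi_n\big(\|H-H^0\|_\infty>Cr_n\big)\to0 .$$

*(ii) For every $\nu\ne0$, there is $c>0$ such that*
$$\liminf_n\sup_{H^0\in\mathcal H}E^0\,\Pi_n\big(\|H-H^0\|_\infty>cr_n\big)\ge\tfrac12 .$$
*Moreover, no estimator converges in $\|\cdot\|_\infty$ faster than $r_n^*$ uniformly over $\mathcal H$.*

*(iii) Under (C2), the posterior attains the minimax rate $r_n^*$ over $\mathcal H$ if and only if*
$$\Phi(\theta)=O\big(\theta^{1/(1+\beta)}(\log\theta)^{\beta/(1+\beta)}\big),\qquad\theta\to\infty .$$

## 5 Data augmentation

We remove the normalizing constant from the likelihood by introducing a latent gamma variable, as is done for normalized random measures by James et al. (2009). Let $Q$ be the $\sigma$-finite law of $V=v+Z$ when $(v,Z)$ has the product of Lebesgue measure on $\mathbb R$ and $\Pi$. Put

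$$\lambda=e^{-V},\qquad \Lambda=\int_0^\infty\lambda(t)\,dt,\qquad L(V)=\exp\Big(-\int V\,dN-n\Lambda\Big).$$

For fixed $Z$ we have $\lambda=\Lambda f$, and a change of variable turns $L\,dv$ into $\prod_if(Y_i)\,\Lambda^{n-1}e^{-n\Lambda}d\Lambda$. So under the probability proportional to $L\,dQ$, the process $Z$ has its posterior law, and $\Lambda$ is an independent gamma variable with shape and rate $n$. We denote this probability also by $\Pi_n$, and its expectation by $E_n$. Then

$$S=\frac{\lambda}{\lambda(0)},\quad f(0)=\frac{\lambda(0)}{\Lambda},\quad \lambda(t)\le\frac\Lambda t,\quad E_n(\Lambda-1)^2=\frac1n,\quad \Pi_n(\Lambda>2)\le(2/e)^n. \tag{3}$$

Three properties of this representation will be used.

First, the *jump intervals* $(V(t-),V(t))$, $s<t\le s'$, are disjoint and fill $(V(s),V(s'))$ up to a Lebesgue null set.

Second, suppose that $D=\tilde V-V$ is bounded with bounded support, and let $\tilde\lambda=e^{-\tilde V}$. Since $e^D-1\ge D$,

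$$\log L(V)-\log L(\tilde V)\le\int D\,(dN-n\tilde\lambda\,dt). \tag{4}$$

Third, we have the Mecke equation and its multivariate form (Last and Penrose, 2017, Theorems 4.1 and 4.4). For non-negative measurable $g$ and $\psi$ they give

$$\int\sum_{(t,z)}g(V-z\mathbf 1_{[t,\infty)},t,z)\,dQ=\iiint g(V,t,z)\,\nu(dz)\,dt\,dQ, \tag{5}$$

$$\int\sum_{\mathcal J}g(V^{\mathcal J})\prod_{(t,z)\in\mathcal J}\psi(t,z)\,dQ=\exp\Big(\iint\psi\,\nu(dz)\,dt\Big)\int g\,dQ. \tag{6}$$

The first sum is over the jumps of $V$. The second is over all finite sets of jumps, including the empty set, and $V^{\mathcal J}=V-\sum_{\mathcal J}z\mathbf 1_{[t,\infty)}$.

Since $Q$ is invariant under addition of constants, (5) also yields an identity of the type studied by Nguyen and Zessin (1979):

$$E_n\sum_{(t,z)}g(V+z\mathbf 1_{[0,t)},t,z)=\iint E_n\big[g(V,t,z)\,q(V,t,z)\big]\,\nu(dz)\,dt, \tag{7}$$

where

$$q(V,t,z)=\frac{L(V-z\mathbf 1_{[0,t)})}{L(V)}=\exp\Big(zN([0,t))-n(e^z-1)\int_0^t\lambda\Big).$$

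## 6 Some illustrations

The following priors satisfy (C2). The middle columns give orders of magnitude.

| Lévy density $k(z)$ | $\Phi(\theta)$ | $\rho_n$ | Minimax over $\mathcal H$ |
|---|---|---|---|
| integrable and non-increasing | $1$ | $n^{-1/2}$ | for all $\beta\le1$ |
| $az^{-1}e^{-bz}$, $b>0$ (gamma) | $\log\theta$ | $(\log n/n)^{1/2}$ | for all $\beta\le1$ |
| $az^{-1-\alpha}e^{-bz}$, $0<\alpha<1$, $b\ge0$ | $\theta^\alpha$ | $n^{-(1-\alpha)/(2-\alpha)}$ | if and only if $\alpha\le1/(1+\beta)$ |

For Lipschitz distribution functions the threshold is $\alpha=1/2$. The same exponent appears in the sufficient condition of Reiß and Schmidt-Hieber (2018) for their model.

As an example of a heavy tail, take $S^0(t)=(1+t)^{-p}$ with $1<p\le2$, which is a gamma mixture of exponential waiting times. By Proposition 1, almost every draw from the prior is at infinite Kullback–Leibler divergence from $f^0$. By Theorem 3, the gamma process posterior still contracts in the supremum norm at rate $(\log n/n)^{1/3}$.

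For the gamma process, Theorem 2 also applies whenever $H^0(t)=O(t^\beta)$ as $t\downarrow0$, with any $\beta>0$. It then gives the rate $(\log n/n)^{\beta/(2\beta+1)}$ for $f(0)$ and for the mean waiting time.

## 7 Discussion

The results need neither a cut-off at the origin nor a prior depending on $n$. The proofs compare the posterior mass of a set of paths with that of locally modified paths. Direct comparisons of posterior masses were used by Hoffmann et al. (2015), who also explain why arguments based on tests can lose rate in the supremum norm.

The upper bounds on rates require (C2), and all results concern a fixed time-homogeneous subordinator for $-\log S$. They do not cover the hyperprior on the rate parameter, or the prior on the length-biased distribution, which Gasbarra et al. use in their computations. The logarithm in $r_n^*$ is necessary for the supremum norm, but we do not claim that it is necessary for $f(0)$ alone.

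## 8 Appendix: Proofs of consistency and of the rates

### 8.1 The support of the prior

We begin with a quantitative version, on a grid, of the tracking property in Lemma 3 of Gasbarra et al. (2015).

**Lemma 1** *Assume (C1) and let $T,\delta>0$. There is $C=C(\nu,T,\delta)$ with the following property. Let $0<\eta\le1/2$ and $K\ge1$. If the partition $0=t_0<\dots<t_p=T$ has cells of length at least $\eta$, and $0=g_0\le\dots\le g_p\le K$, then*

$$\Pi\Big(\max_j|Z(t_j)-g_j|\le\delta\Big)\ge\exp\big(-CK\log(K/\eta)\big).$$

*Proof.* Choose $\delta_1>0$ with $b=\nu((\delta_1,\delta])>0$. Write $Z=Z'+Z''$, where $Z'$ collects the jumps with sizes in $(\delta_1,\delta]$. The two parts are independent.

The event $Z''(T)\le\delta$ has positive probability. Indeed, choose $r>0$ with $T\int_{(0,r]}z\,\nu(dz)\le\delta/2$, require that $Z''$ has no jump larger than $r$ in $[0,T]$, and apply Markov's inequality to the remaining jumps.

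Condition on the successive jump sizes $\zeta_1,\zeta_2,\dots$ of $Z'$, which are independent of its jump times. Let $m_j$ be the largest integer with $\zeta_1+\dots+\zeta_{m_j}\le g_j$. Then $m_p\le K/\delta_1$. With probability at least $e^{-bT}(b\eta)^{m_p}/m_p!$, the process $Z'$ has exactly $m_j$ jumps up to $t_j$ for every $j$. On this event $g_j-\delta<Z'(t_j)\le g_j$, and the bound follows. □

*Proof of Proposition 1.* By Fubini's theorem $\int Zf^0\,dt=\int\bar F^0\,dZ$. For $T\ge0$,

$$E_\Pi\exp\Big(-\int_T^\infty\bar F^0\,dZ\Big)=\exp\Big(-\int_T^\infty\Phi(\bar F^0(t))\,dt\Big). \tag{8}$$

If (2) fails, then $\int Zf^0=\infty$ almost surely. The integral $\mu'=\int e^{-Z/2}$ is almost surely finite, so

$$KL(f^0,f)=KL\big(f^0,e^{-Z/2}/\mu'\big)+\tfrac12\int Zf^0+\log(\mu/\mu')=\infty .$$

Now assume (2) and fix $\delta\in(0,1/2)$. By (8) and Markov's inequality, we can choose $T$ so that $S^0(T/2)\le\delta$ and, with probability at least $1/2$,

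$$\int_T^\infty\bar F^0\,dZ\le\delta,\qquad\int_T^\infty e^{-(Z(t)-Z(T))}dt\le4/\Phi(1). \tag{9}$$

Let $g=\min(-\log S^0,K)$, where $K\ge1$ and $(1+T)e^{-K}\le\delta$. Apply Lemma 1 to an equidistant partition with mesh $\eta\le\min(\delta,T/2)$, taking $g_j=g(t_{j-1})$ for $j\ge1$. With positive probability, and independently of (9),

$$g\big((t-2\eta)_+\big)-\delta\le Z(t)\le g(t)+\delta\quad(t\le T),\qquad Z(T)\ge g(T/2)-\delta .$$

On the intersection of these events, $\int(Z+\log S^0)f^0\le2\delta$ and $\mu\le e^\delta(\mu^0+3\delta+8\delta/\Phi(1))$. Hence

$$KL(f^0,f)=\int(Z+\log S^0)f^0+\log(\mu/\mu^0)\le C\delta,$$

with $C$ independent of $\delta$.

Finally, $\theta\Phi(1)\le\Phi(\theta)\le\theta\int z\,\nu(dz)$ for $0<\theta\le1$, and $\int\bar F^0\,dt=\int x^2H^0(dx)/(2\mu^0)$. This proves the last assertion. □

### 8.2 Two bounds valid for every Lévy measure

The first bound is obtained by inserting a new piece into the path. It does not depend on how large the observations beyond $u$ are.

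**Lemma 2** *For $0<s<t<u$,*

$$E_n\exp\big\{N((t,u])\,(V(t)-V(s))\big\}\le e^{u\Phi(n)}(1+u/s)^n .$$

*Proof.* Let $Z,Z'$ be independent with law $\Pi$, and put

$$\tilde Z(r)=\begin{cases}Z(r),&r\le s,\\ Z(s)+Z'(r-s),&s<r\le s+u,\\ Z(r-u)+Z'(u),&r>s+u.\end{cases}$$

Then $\tilde Z$ has law $\Pi$. It satisfies $\tilde Z\le Z+Z'(u)$ everywhere, and $\tilde Z\le Z+Z'(u)-(Z(t)-Z(s))$ on $(t,u]$. Its normalizing constant satisfies $\tilde\mu\le\mu+ue^{-Z(s)}\le(1+u/s)\mu$. Therefore

$$\prod_i\tilde f(Y_i)\ge e^{-nZ'(u)}(1+u/s)^{-n}\,e^{N((t,u])(Z(t)-Z(s))}\prod_if(Y_i).$$

Take expectations in $(Z,Z')$ and divide by $E_\Pi\prod_if(Y_i)$. □

The second bound excludes a peak at the origin, simultaneously for all sample sizes. The device of summing square roots of integrated likelihood ratios comes from Walker (2004).

**Lemma 3** *Let $y=f^0(0)$, $h>0$, $0<\varepsilon\le1/4$, and*

$$B_{h,\varepsilon}=\big\{\lambda(h)\ge(1-\varepsilon)y,\ \ \lambda(0)>e^{11\varepsilon}\,(y\vee\lambda(h))\big\}.$$

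*For every $\delta>0$,*

$$P^0\Big(\sup_{n\ge1}\Pi_n(B_{h,\varepsilon})>\delta\Big)\le5\sqrt{h\,\Phi(1/\varepsilon)/\delta}.$$

*Proof.* Put $v_1=-\log(y\vee\lambda(h))$. On $B_{h,\varepsilon}$, the jump intervals with times in $(0,h]$ cover almost all of $(v_1-11\varepsilon,v_1)$. Among those meeting this interval, all but at most one have $\lambda(t)\ge y$. So either some jump in $(0,h]$ has size at least $10\varepsilon$, or the jumps in $(0,h]$ with $\lambda(t)\ge y$ have total size at least $\varepsilon$. Thus

$$\mathbf 1_{B_{h,\varepsilon}}\le\sum_{(t,z):\,t\le h}\Big[\Big(1\wedge \frac z\varepsilon\Big)\mathbf 1\{\lambda(t)\ge y\}+\mathbf 1\{z\ge10\varepsilon,\ \lambda(t)\ge(1-\varepsilon)y\}\Big].$$

For bounded $\varphi\ge0$ with bounded support, define

$$\mathcal E_n(\varphi)=\exp\Big(\sum_{i\le n}\varphi(Y_i)-ny\int(e^\varphi-1)\,dt\Big).$$

Since $f^0\le y$, this is a $P^0$-supermartingale in $n$, with $\mathcal E_0=1$. Adding $z\mathbf 1_{[0,t)}$ to $V$ leaves $\lambda(t)$ unchanged, and $\int_0^t\lambda\ge t\lambda(t)$. Hence (7) gives $\Pi_n(B_{h,\varepsilon})\le U_n+U_n'$, where

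$$U_n=\int_0^h\!\!\int\Big(1\wedge\frac z\varepsilon\Big)\mathcal E_n(z\mathbf 1_{[0,t)})\,\nu(dz)\,dt,$$

$$U_n'=\int_0^h\!\!\int_{z\ge10\varepsilon}\mathcal E_n(z\mathbf 1_{[0,t)})\,e^{n\varepsilon yt(e^z-1)}\,\nu(dz)\,dt .$$

The process $U_n$ is a supermartingale, and $U_0\le h\Phi(1/\varepsilon)/(1-e^{-1})$.

To bound $U_n'$, let $\gamma=5\varepsilon$, $u<t\le2u$ and $z\ge2\gamma$. Put $\varphi_1=\gamma\mathbf 1_{[0,u)}$ and $\varphi_2=z\mathbf 1_{[0,t)}-\varphi_1\ge0$. Then

$$\mathcal E_n(z\mathbf 1_{[0,t)})=\mathcal E_n(\varphi_1)\,\mathcal E_n(\varphi_2)\exp\big(-nyu(e^\gamma-1)(e^{z-\gamma}-1)\big).$$

The ratio $(e^{z-\gamma}-1)/(e^z-1)$ increases in $z$, and $\varepsilon\le1/4$. Consequently

$$(e^\gamma-1)(e^{z-\gamma}-1)\ge\tanh(\gamma/2)\,(e^z-1)\ge2\varepsilon(e^z-1).$$

So the integrand of $U_n'$ is at most $\mathcal E_n(\varphi_1)\mathcal E_n(\varphi_2)$, and the first factor does not depend on $(t,z)$.

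Take $u=2^{-j}h$, $j\ge1$, and integrate over $t\in(u,2u]$ and $z\ge10\varepsilon$. This gives $U_n'\le\sum_jX_{n,j}X_{n,j}'$, where both factors are non-negative supermartingales, $X_{0,j}=1$ and $X'_{0,j}\le2^{-j}U_0$. Thus

$$\sqrt{\Pi_n(B_{h,\varepsilon})}\le\sqrt{U_n}+\sum_{j\ge1}\sqrt{X_{n,j}X'_{n,j}} .$$

By the conditional Cauchy–Schwarz inequality, the right side is a supermartingale. Its initial value is at most $(2+\sqrt2)\sqrt{U_0}\le5\sqrt{h\Phi(1/\varepsilon)}$. The maximal inequality for non-negative supermartingales completes the proof. □

### 8.3 Consistency

*Proof of Theorem 1.* Assume (C1).

*Step 1: a lower bound for $\lambda$.* Fix $d>0$ and $0<t<T$ with $w=f^0(T)>0$. We show that almost surely

$$\Pi_n\big(\lambda(t)\le we^{-2d}\big)\to0. \tag{10}$$

Put $a=n^{-4}$. By the Borel–Cantelli lemma and the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold almost surely for all large $n$:

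- the points $0,T,Y_1,\dots,Y_n$ are more than $a$ apart;
- $|N(I)/n-F^0(I)|\le n^{-1/3}$ for all intervals $I$.

Since $F^0((T,T+1])>0$, Lemma 2 applied to $a<T<T+1$ gives, for some $c'>0$,

$$\Pi_n\big(V(T)-V(a)>\log^2n\big)\le\exp\big(-c'n\log^2n+O(n\log n)\big)\to0 .$$

By (3), it remains to bound the posterior probability of

$$B=\big\{\lambda(t)\le we^{-2d},\ \Lambda\le2,\ V(T)-V(a)\le\log^2n\big\}.$$

Let $V\in B$ and $V_a=V(\cdot\vee a)$. There are no observations in $[0,a]$, so $L(V_a)\ge L(V)$. Define the non-decreasing function

$$\tilde V=\min\{V_a,\,V(t)-d\}\ \text{ on }[0,T),\qquad\tilde V=V\ \text{ on }[T,\infty).$$

The difference $D=V_a-\tilde V$ lies between $0$ and $K=\log^2n+d$. Its superlevel sets are intervals, and $D\ge d$ on $[t,T)$. Where $D>0$ we have $\tilde\lambda\le we^{-d}$ and $f^0\ge w$. By (4), for large $n$,

$$\log\frac{L(\tilde V)}{L(V)}\ge\int D\,dN-n\int D\tilde\lambda\ge n\big(d(T-t)w(1-e^{-d})-Kn^{-1/3}\big)\ge3cn,$$

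where $4c=d(T-t)w(1-e^{-d})$.

Choose a partition $(t_j)$ of $[0,T]$ that contains all observations in $[0,T]$ and has cell lengths in $[n^{-5},2n^{-5}]$. Suppose a path $V'$ equals $V$ on $[T,\infty)$ and satisfies $\max_j|V'(t_j)-\tilde V(t_j)|\le2\delta$. By monotonicity,

$$\int_0^Te^{-V'}\le e^{2\delta}\Big(\int_0^T\tilde\lambda+2n^{-5}\tilde\lambda(0)\Big).$$

Here $\int_0^T\tilde\lambda\le2+Tw\le3$ and $\tilde\lambda(0)\le2n^4+w$. Therefore, uniformly over $V\in B$,

$$\log L(V')\ge\log L(\tilde V)-n\big(2\delta+3(e^{2\delta}-1)+o(1)\big).$$

For a small fixed $\delta$, this gives $L(V')\ge e^{2cn}L(V)$.

By translation invariance of Lebesgue measure, $Q$ is the product of the prior law of the jumps in $(0,T]$ and the $\sigma$-finite law of $V|_{[T,\infty)}$. Fix the latter component. Lemma 1, with $g_j=\tilde V(t_j)-\tilde V(0)\le K$, shows that the paths $V'$ above have probability at least $e^{-C\log^3n}$.

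Hence, for $V\in B$, the value $L(V)$ is at most $e^{-2cn+C\log^3n}$ times the average of $L$ over the jumps in $(0,T]$. Integration gives $\Pi_n(B)\le e^{-cn}$ for large $n$, which proves (10).

*Step 2: convergence of $\lambda$ in $L^1$.* Almost surely, (10) holds for all rational $t,T,d$. Since $f^0$ is right-continuous, $(f^0(t)-\lambda(t))_+\to0$ in posterior probability for every rational $t>0$. Approximate $f^0$ from below by finite step functions $\sum_jf^0(s_j)\mathbf 1_{(s_{j-1},s_j]}$ with rational knots. As $\lambda$ is non-increasing, it follows that $\int(f^0-\lambda)_+\to0$. By (3),

$$\|\lambda-f^0\|_1=2\int(f^0-\lambda)_++\Lambda-1\to0$$

in posterior probability, almost surely.

*Step 3: the origin.* Let $y=f^0(0)$ and $0<\varepsilon\le1/4$, and take $h>0$ with $H^0(h)<\varepsilon$. By Step 2 and monotonicity, $(1-\varepsilon)y\le\lambda(h)\le e^\varepsilon y$ with posterior probability tending to one. Thus, almost surely,

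$$\limsup_n\Pi_n\big(\lambda(0)\notin[(1-\varepsilon)y,\,e^{12\varepsilon}y]\big)\le\sup_n\Pi_n(B_{h,\varepsilon}).$$

The left side does not depend on $h$. By Lemma 3, the right side tends to zero in $P^0$-probability as $h\downarrow0$. So the left side vanishes almost surely. Letting $\varepsilon\downarrow0$ along a sequence, we obtain $\lambda(0)\to y$, and hence $S=\lambda/\lambda(0)\to S^0$ in $L^1$, in posterior probability almost surely.

Finally, if $\nu((0,\varepsilon))=0$, then $H$ takes no value in $(0,1-e^{-\varepsilon})$. Its $L^1$ distance from the uniform distribution function is then bounded away from zero. □

### 8.4 Upper bounds on the rates

Let $\Omega(h,\varepsilon)$ be the event that $|N(I)/n-F^0(I)|\le\varepsilon|I|$ for all bounded intervals $I\subset[0,\infty)$ of length $|I|\ge h$.

**Lemma 4** *There is a universal constant $A_0$ such that $P^0(\Omega(h,\varepsilon))\ge1-n^{-2}$ whenever $n\ge2$, $1\vee f^0(0)\le M$, $0<\varepsilon\le1$ and $nh\varepsilon^2\ge A_0M\log n$.*

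*Proof.* Apply Bernstein's inequality to the at most $(n+1)^2$ intervals whose endpoints are $j/n$-quantiles of $F^0$. Approximate any other interval by these from inside and outside. With probability at least $1-n^{-2}$, all intervals then satisfy

$$|N(I)-nF^0(I)|\le C\big(\sqrt{nF^0(I)\log n}+\log n\big)$$

for a universal $C$. Now use $F^0(I)\le M|I|$. □

The next proposition is the main step. If $\lambda$ is too high or too low somewhere, we transfer a small amount of its decrease to a neighbouring time window. The gain in likelihood outweighs the cost under the prior.

**Proposition 2** *Assume (C2) and let $M\ge1$. There are $A\ge8\vee A_0M$ and $n_0$, depending only on $\nu$ and $M$, with the following property. Suppose that $n\ge n_0$, $f^0(0)\le M$, $h,\varepsilon\in(0,1]$, and*

$$nh\varepsilon^2\ge A\log n,\qquad\varepsilon\ge A\rho_n .$$

*Then on $\Omega(h,\varepsilon)$, with posterior probability at least $1-n^{-2}$,*

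$$\lambda(t)\ge f^0(t+4h)-3\varepsilon\quad(t\ge0),\qquad\lambda(t)\le f^0(t-4h)+3\varepsilon\quad(t\ge4h).$$

*Proof.* Constants $C$ depend only on $\nu$ and $M$. The assumptions imply $h\varepsilon\ge1/n$ and $\varepsilon\ge n^{-1/2}$. Choose $z_0\in(0,1]$ with $k(z_0)>0$.

*Step 1: the two kinds of deviation.* For fixed $s$, define a level $w$, an event $B$, a window $W$ and a time interval $R$ as follows.

| | Upper case | Lower case |
|---|---|---|
| Assumption | $s\ge h$ | $s\ge0$, $f^0(s+3h)>3\varepsilon$ |
| $w$ | $f^0(s)+2\varepsilon$ | $f^0(s+3h)-2\varepsilon$ |
| $B$ | $\{\lambda(s+2h)>w+\varepsilon,\ \Lambda\le2\}$ | $\{\lambda(s)<w-\varepsilon\}$ |
| $W$ | $(s,s+h]$ | $(s+h,s+2h]$ |
| $R$ | $(s+2h,2/w]$ | $[0,s]$ |

In both cases $\varepsilon\le w\le3M$. The distance $\Delta(t)$ from $t\in R$ to $W$ lies in $[h,2/w]$. Put

$$d=\frac{z_0\varepsilon}{12w},\qquad v_0=-\log w .$$

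Then $6d\le z_0/2$, $we^{6d}\le w+\varepsilon$ and $we^{-6d}\ge w-\varepsilon$. Also $d\ge1/n$ for large $n$.

Let $G=(v_0-6d,v_0)$ in the upper case and $G=(v_0,v_0+6d)$ in the lower case. With the convention $V(0-)=-\infty$, let $\omega(t)$ be the length of $(V(t-),V(t))\cap G$. On $B$, the path crosses $G$ during $R$; in the upper case this uses $\lambda(2/w)\le w$. Hence

$$\sum_{t\in R}\omega(t)=6d\qquad\text{on }B. \tag{11}$$

Let $\mathcal K$ be the event that the increment of $V$ over $W$ is at most $n^3$. In the upper case $B\subset\mathcal K$, since on $B$ this increment is at most $\log(2/(h\varepsilon))$.

In the lower case, $\Omega(h,\varepsilon)$ gives $N((s+2h,s+3h])\ge1$, and $s+3h\le1/\varepsilon\le n$. Lemma 2 therefore yields

$$\Pi_n(\mathcal K^c)\le\exp\big(-n^3+n^2\Phi(1)+n\log4\big).$$

So in both cases it suffices to bound $\Pi_n(B\cap\mathcal K)$.

*Step 2: the gain from a transfer.* Let $V\in B\cap\mathcal K$. Choose finitely many distinct $t_i\in R$, possibly none, and amounts $0<x_i\le\omega(t_i)$. Their total $x$ is at most $6d$. For $r\in W$ put

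$$V^-=V-\sum_ix_i\mathbf 1_{[t_i,\infty)},\qquad\tilde V=V^-+x\mathbf 1_{[r,\infty)} .$$

Both functions are non-decreasing, and $V^-\in\mathcal K$.

In the upper case, $\tilde V-V=\sum_ix_i\mathbf 1_{[r,t_i)}$. Where this is non-zero, we have $\sum_{t_i>u}\omega(t_i)\le v_0-V(u)$, so $\tilde\lambda(u)\ge w$. On $\Omega(h,\varepsilon)$, moreover, $N([r,t_i))\le n(w-\varepsilon)(t_i-r)$.

In the lower case, $\tilde V-V=-\sum_ix_i\mathbf 1_{[t_i,r)}$. Where this is non-zero, we have $\sum_{t_i\le u}\omega(t_i)\le V(u)-v_0$, so $\tilde\lambda(u)\le w$. Here $N([t_i,r))\ge n(w+\varepsilon)(r-t_i)$.

In either case, (4) gives

$$L(V)\le\exp\Big(-n\varepsilon\sum_ix_i\Delta(t_i)\Big)L(\tilde V).$$

Now define

$$J(V)=\mathbf 1_{\mathcal K}(V)\int_W\int_{1/n}^{z_0}L\big(V+z\mathbf 1_{[r,\infty)}\big)\,\nu(dz)\,dr .$$

For large $n$, the interval $[x+1/n,x+2/n]$ is contained in $[1/n,z_0]$. For $z$ in it, $L(V^-+z\mathbf 1_{[r,\infty)})\ge e^{-2}L(\tilde V)$, and (C2) gives $k(z)\ge k(z_0)n^{-\kappa}/\kappa$. Since $h\ge1/n$, we obtain

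$$L(V)\le Cn^{\kappa+2}\exp\Big(-n\varepsilon\sum_ix_i\Delta(t_i)\Big)J(V^-). \tag{12}$$

A path in $\mathcal K$ with one added jump of size at most $1$ has at most $2n^4$ jumps of size at least $1/n$ in $W$. Hence (5) gives

$$\int J\,dQ\le2n^4\int L\,dQ. \tag{13}$$

*Step 3: one large jump.* Let $B_1$ be the part of $B\cap\mathcal K$ on which $\omega(t)\ge2d$ for some $t\in R$. Transferring the amount $d$ from that time, we get from (12)

$$L(V)\mathbf 1_{B_1}\le Cn^{\kappa+2}e^{-n\varepsilon hd}\sum_{t\in R:\ \omega(t)\ge2d}J\big(V-d\mathbf 1_{[t,\infty)}\big).$$

The possible term $t=0$ has $Q$-integral at most $\int J\,dQ$, by translation invariance.

For the other terms, apply (5) and write the original jump size as $z+d$. The shortened jump interval overlaps $G$ in length at least $d$. The integral of these terms is therefore at most

$$\int\!\!\int_R\int_d^\infty\mathbf 1\big\{|(V(t),V(t)+z)\cap G|\ge d\big\}\,J\big(V+z\mathbf 1_{[t,\infty)}\big)\,k(z+d)\,dz\,dt\,dQ .$$

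By (C2), $k(z+d)\le\kappa n^\kappa k(z)$ in this integral. Any path has at most six jump intervals that overlap $G$ in length at least $d$. Applying (5) in the reverse direction bounds the display by $6\kappa n^\kappa\int J\,dQ$. With (13),

$$\Pi_n(B_1)\le Cn^{2\kappa+6}e^{-n\varepsilon hd}. \tag{14}$$

*Step 4: small jumps.* Let $B_2=(B\cap\mathcal K)\setminus B_1$. At most two jump intervals meet $G$ without being contained in it. By (11), every $V\in B_2$ therefore has a finite set $\mathcal J_0$ of jumps, with times in $R$, whose intervals lie in $G$ and whose total size is at least $d$. With $\gamma=n\varepsilon h/2$,

$$e^{\gamma d}\le\prod_{(t,z)\in\mathcal J_0}e^{\gamma z}=\sum_{\mathcal J\subset\mathcal J_0}\ \prod_{(t,z)\in\mathcal J}(e^{\gamma z}-1).$$

Multiply by $L(V)$ and apply (12) to each $\mathcal J$, transferring its jumps completely. Then extend the sum to all finite sets of jumps. This gives

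$$L(V)\mathbf 1_{B_2}\le Cn^{\kappa+2}e^{-\gamma d}\sum_{\mathcal J}J(V^{\mathcal J})\prod_{(t,z)\in\mathcal J}\psi(t,z),$$

where, since $\Delta(t)\ge h$ on $R$,

$$\psi(t,z)=\mathbf 1_R(t)\,(e^{\gamma z}-1)\,e^{-n\varepsilon z\Delta(t)}\le\mathbf 1_R(t)\,\gamma z\,e^{-n\varepsilon z\Delta(t)/2}.$$

Concavity gives $\Phi(n\varepsilon/w)\le(3M/w)\Phi(n\varepsilon)$. By (1), $\Phi(n\varepsilon)/(n\varepsilon)\le\rho_n\le\varepsilon/A$. So, if $A\ge144M/z_0$,

$$\iint\psi\,\nu(dz)\,dt\le\gamma\int_0^{2/w}\Phi'(n\varepsilon u/2)\,du=\frac{2\gamma}{n\varepsilon}\Phi(n\varepsilon/w)\le\frac{6M\gamma\varepsilon}{Aw}\le\frac{\gamma d}2 .$$

By (6) and (13),

$$\Pi_n(B_2)\le Cn^{\kappa+6}e^{-n\varepsilon hd/4}. \tag{15}$$

*Step 5: all times.* We have $n\varepsilon hd/4\ge z_0A\log n/(144M)$. For $A$ and $n_0$ large enough, Step 1, (14) and (15) give $\Pi_n(B)\le n^{-4}$ in both cases.

There are at most $3n$ grid points $s=jh\le2/\varepsilon$, where $j\ge0$ is an integer. At larger grid points, $f^0(s)\le\varepsilon$, and also $\lambda(s)\le\varepsilon$ on $\{\Lambda\le2\}$. A union bound and (3) show that, with posterior probability at least $1-n^{-2}$, all grid points satisfy

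$$\lambda(s)\ge f^0(s+3h)-3\varepsilon\quad(s\ge0),\qquad\lambda(s+2h)\le f^0(s)+3\varepsilon\quad(s\ge h).$$

The assertion follows by monotonicity. □

*Proof of Theorem 2.* Apply Lemma 4 and Proposition 2 with $h=h_n/8$ and $\varepsilon=A\varepsilon_n$. Put $y=f^0(0)$ and $\varepsilon'=(1+3A)M\varepsilon_n$. Each statement below holds with expected posterior probability tending to one, uniformly over the class in the theorem.

Proposition 2 and $H^0(h_n)\le M\varepsilon_n$ give $|\lambda(h_n/2)/y-1|\le\varepsilon'$. Since $h_n\Phi(1/\varepsilon')\to0$, Lemma 3 applied with $(h_n/2,\varepsilon')$ gives

$$(1-\varepsilon')y\le\lambda(0)\le e^{12\varepsilon'}y .$$

By (3) and $n\varepsilon_n^2\to\infty$, we have $|\Lambda-1|\le\varepsilon_n$. This proves the bound for $f(0)$. Moreover,

$$|S(t)-\lambda(t)/y|=S(t)\,|1-\lambda(0)/y|\le C\varepsilon_n\qquad(t\ge0).$$

Proposition 2 now yields $S^0(t+h_n)-C\varepsilon_n\le S(t)\le S^0(t-h_n)+C\varepsilon_n$. The upper bound is trivial for $t<h_n$, where $S^0(t-h_n)=1$. □

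### 8.5 The exact rate

*Proof of Theorem 3.* (i) Every $H^0\in\mathcal H$ has $\mu^0\ge\frac12(2M)^{-1/\beta}$. Take $h_n=(\log n/n)^{1/(2\beta+1)}$ and $\varepsilon_n=r_n$. Since $h_n\le\varepsilon_n$ and $\Phi(\theta)=o(\theta)$, the conditions of Theorem 2 hold after enlarging $M$. The Hölder condition turns its conclusion into $\|H-H^0\|_\infty\le Cr_n$.

(ii) We prove the lower bounds $r_n^*$ and $\rho_n$ separately.

*The bound $r_n^*$.* This is a standard multiple-hypothesis argument. Let $m$ be even and $h=(2m)^{-1/\beta}\le1/(2m)$. Let $H_0$ be the equal mixture of the uniform distributions on $[i/m,i/m+h]$, $1\le i\le m$. For $1\le j\le m/2$, obtain $H_j$ by shifting the $j$th component to the right by $h$.

The means $\mu_j$ lie in $[1/2,2]$. An interval of length $u\le h$ has mass at most $u/(mh)\le2u^\beta$. An interval of length $u\in(h,1]$ has mass at most $u+2/m\le5u^\beta$. So $H_j\in\mathcal H$. Also $\|H_i-H_j\|_\infty=1/m$ for $i\ne j$.

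The difference $S_j-S_0$ lies in $[0,1/m]$. It vanishes outside an interval of length $2h$, on which $S_0\ge1/2$. Since $\mu_j\ge\mu_0$,

$$KL(f_j,f_0)\le\operatorname{Var}_{f_0}(f_j/f_0)\le\int\frac{(S_j-S_0)^2}{\mu_0S_0}\le\frac{8h}{m^2}.$$

By Fano's inequality, any rule for identifying $j$, randomized or not, has average error probability at least

$$1-\frac{8nh/m^2+\log2}{\log(m/2)} .$$

Take $m\sim K/r_n^*$ with a large constant $K$. The last expression then exceeds $1/2$ for large $n$. So every randomized estimator has, at some $H_j$, an error of at least $1/(2m)$ with probability at least $1/2$. A draw from the posterior is one such estimator.

*The bound $\rho_n$.* It suffices to consider those $n$ for which $\rho=\rho_n\ge r_n^*$. For them $n\rho^3\ge\log n$. Let $H^0$ be uniform on $[1,2]$, so that $H^0\in\mathcal H$ and $f^0=2/3$ on $[0,1]$. By Lemma 4, with probability tending to one,

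$$N([0,t))\ge nt\big(2/3-\sqrt{A_0}\,\rho\big),\qquad\rho\le t\le1 .$$

Work on this event. For $c\in(0,1]$, let

$$B=\{\|H-H^0\|_\infty\le c\rho,\ \Lambda\le1+\rho\}.$$

For large $n$, on $B$ we have $Z(1)\le2c\rho$ and $\mu\ge3/2-2\rho$, and hence $\lambda(0)\le2/3+2\rho$. So there is a universal $C_1\ge1$ such that

$$q(V,t,z)\ge e^{-C_1n\rho tz}\qquad(V\in B,\ \rho\le t\le1,\ z\le c\rho).$$

Apply (7) with $g(V,t,z)=z\,\mathbf 1_B(V)\,\mathbf 1\{\rho\le t\le1,\ z\le c\rho\}$. If any term of the sum on its left side is non-zero, then $Z(1)\le3c\rho$. That sum is therefore at most $3c\rho$, and

$$\Pi_n(B)\int_\rho^1\int_{(0,c\rho]}ze^{-C_1n\rho tz}\,\nu(dz)\,dt\le3c\rho .$$

The double integral is at least

$$\frac{\Phi(n\rho)-\nu((c\rho,\infty))}{C_1n\rho}-\rho\int_{(0,c\rho]}z\,\nu(dz)=\frac{\rho}{C_1}\,(1+o(1)).$$

Here we used (1) and $\nu((c\rho,\infty))=o(1/\rho)=o(n\rho^2)$. Choosing $c=1/(12C_1)$ gives $\Pi_n(B)\le1/4+o(1)$. Since $\Pi_n(\Lambda>1+\rho)\to0$ by (3), this proves (ii).

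(iii) Let $C\ge1$. If $\rho_n\le Cr_n^*$, then $\Phi(nr_n^*)\le\Phi(nCr_n^*)\le C^2n(r_n^*)^2$. Conversely, if $\Phi(nr_n^*)\le Cn(r_n^*)^2$, concavity gives $\Phi(nCr_n^*)\le n(Cr_n^*)^2$, so $\rho_n\le Cr_n^*$.

Thus $r_n=O(r_n^*)$ if and only if $\Phi(\theta_n)=O(n(r_n^*)^2)$, where $\theta_n=nr_n^*$. Finally,

$$n(r_n^*)^2\asymp\theta_n^{1/(1+\beta)}(\log\theta_n)^{\beta/(1+\beta)} .$$

Since $\theta_n\to\infty$, $\theta_{n+1}/\theta_n\to1$ and $\Phi$ is increasing, the criterion follows from (i) and (ii). □
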